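# A Midpoint Proof of the Integrality Criterion for Fractional Degree-two Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ando proved that the fractional degree-two polytope of a finite bidirected graph is integral if and only if the graph is balanced. We give a short, self-contained proof. In a balanced graph, the coordinates of a feasible point can all be moved at once, with suitable signs, by their distances to the nearest integer. This move and its opposite are both feasible by the triangle inequality, so every extreme point is integral. The same computation covers arbitrary integral right-hand sides and bounds. With a sine in place of the distance, it proves half-integrality for such data without assuming balance.

## 1. Introduction

Bidirected graphs go back to Edmonds and Johnson [5]. A *bidirected graph* $G=(V,A;\partial)$ consists of a finite vertex set $V$, a finite arc set $A$ and, for each arc $a$ with ends $v$ and $w$, a vector $\partial a\in\mathbf{Z}^V$ of one of the following types:

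(1) $\partial a=v+w$,

(2) $\partial a=-v-w$,

(3) $\partial a=v-w$, where $v\neq w$.

Vertices are identified here with unit vectors. Parallel arcs and selfloops of types (1) and (2) are allowed. A *circle* is a simple cycle of the underlying undirected graph, possibly of length one or two. The graph $G$ is *balanced* if, on every circle, the total number of arcs of types (1) and (2) is even.

The *fractional degree-two polytope* $\mathrm{FD2P}(G)$ is the set of $x\in\mathbf{R}^V$ with

$$\langle\partial a,x\rangle\le\tfrac12\langle\partial a,\mathbf{1}_V\rangle\quad(a\in A),\qquad 0\le x(v)\le1\quad(v\in V),\tag{1.1}$$

where $\mathbf{1}_V$ is the all-one vector. The three types of arcs thus give the inequalities $x(v)+x(w)\le1$, $x(v)+x(w)\ge1$ and $x(v)\le x(w)$. Johnson and Padberg [8] studied the 0-1 solutions of such systems.

Ando [1, Theorem 3.3] showed that $\mathrm{FD2P}(G)$ is integral if and only if $G$ is balanced. His proof of sufficiency uses Harary's characterization of balance [6], the total unimodularity of the constraint matrix, and the integrality of totally unimodular systems. His proof of necessity passes to an isomorphic polytope and solves a minimum-weight ideal problem there.

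Two elementary methods are also standard for polytopes of this kind, and both adapt to balanced bidirected graphs. The first perturbs a fractional point by a small $\varepsilon$ (see Nemhauser and Trotter [9] for half-integrality). It separates fractional from integral coordinates and tight from slack inequalities, and then chooses $\varepsilon$ to respect the slack ones. The second rounds a point at every threshold, checks that the rounded points are feasible, and recovers the point as their weighted average (see [1, Theorem 2.3] and, for bipartite stable sets, [2, Theorem 8.3]). Beck and Hlavacek [4, Proposition 3.8] give a version of it for signed posets, using a triangulation.

Our proof of sufficiency writes down two feasible points with the given point as their midpoint, and checks all arcs by the single inequality (2.4). It needs no determinants, change of variables, step size or family of roundings. It also makes no distinction between tight and slack inequalities, or among the types of arcs. The two elementary methods are already short, and the gain over them lies in removing these steps.

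The results proved here are known, and some of the ingredients are borrowed. Lemma 3.1 is Harary's, with the usual proof. Our proof of necessity is Ando's argument with the optimization problem removed. Moving a point by its distance to the boundary is the familiar way to find the extreme points of the unit ball of $L^\infty$. Periodic perturbations with a reflection symmetry appear in the work of Basu, Hildebrand and Köppe [3] on cutting planes. We have not seen Lemma 2.1 used to prove the present results.

Section 2 contains the midpoint lemma and its variant for half-integrality. Section 3 proves Ando's criterion. Section 4 applies it to polytopes that contain two complementary 0-1 points.

## 2. Fractional Degree-two Polytopes and the Distance to the Integers

For $c\in\mathbf{Z}^A$ and $l,u\in\mathbf{Z}^V$, let $\mathrm{P}(G;c,l,u)$ be the polytope defined by

$$\langle\partial a,x\rangle\le c(a)\quad(a\in A),\qquad l(v)\le x(v)\le u(v)\quad(v\in V).\tag{2.1}$$

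The right-hand sides in (1.1) are integers, so $\mathrm{FD2P}(G)$ is of this form. A polytope, possibly empty, is *integral* (*half-integral*) if all its extreme points lie in $\mathbf{Z}^V$ (in $\frac12\mathbf{Z}^V$).

A *signing* of $G$ is a vector $\sigma\in\{1,-1\}^V$ such that

$$\langle\partial a,\sigma\rangle=0\quad(a\in A).\tag{2.2}$$

Write $\|t\|$ for the distance from a real number $t$ to the nearest integer. By the triangle inequality and the symmetries of $\mathbf{Z}$,

$$\bigl|\|p\|-\|q\|\bigr|\le|p-q|,\qquad\|k\pm t\|=\|t\|\qquad(p,q,t\in\mathbf{R},\ k\in\mathbf{Z}).\tag{2.3}$$

**Lemma 2.1:** *Let $\sigma$ be a signing of $G$, let $c,l,u$ be integral, and let $x\in\mathrm{P}(G;c,l,u)$. Put $d(v)=\sigma(v)\|x(v)\|$ for $v\in V$. Then both $x+d$ and $x-d$ belong to $\mathrm{P}(G;c,l,u)$.*

(Proof) The bounds are preserved, because $x(v)$ is at distance at least $\|x(v)\|$ from each of the integers $l(v)$ and $u(v)$.

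For an arc $a$, write $\partial a=\alpha v+\beta w$ with $\alpha,\beta\in\{1,-1\}$. Its inequality reads $p\le q$, where $p=\alpha x(v)$ and $q=c(a)-\beta x(w)$. Since $\beta\sigma(w)=-\alpha\sigma(v)$, we get from (2.3)

$$|\langle\partial a,d\rangle|=\bigl|\|x(v)\|-\|x(w)\|\bigr|=\bigl|\|p\|-\|q\|\bigr|\le q-p=c(a)-\langle\partial a,x\rangle.\tag{2.4}$$

Hence $\langle\partial a,x\pm d\rangle\le c(a)$. □

For example, for the inequality $x_1+x_2\le1$ on the unit square and $\sigma=(1,-1)$, the lemma splits $(0.3,0.6)$ into $(0.6,0.2)$ and $(0,1)$.

If the even function $\|t\|$ is replaced by an odd one, no signing is needed. This gives the next theorem, which contains [1, Corollary 2.4] and is well known for general integral data (cf. [7]). The proof of the criterion in Section 3 does not depend on it.

**Theorem 2.2:** *For every bidirected graph $G$ and all integral $c,l,u$, the polytope $\mathrm{P}(G;c,l,u)$ is half-integral.*

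(Proof) The function $f(t)=\sin(2\pi t)/(2\pi)$ satisfies $|f(p)-f(q)|\le|p-q|$, and $f(k\pm t)=\pm f(t)$ for $k\in\mathbf{Z}$. Let $x$ be an extreme point and put $d(v)=f(x(v))$. As $f$ vanishes on $\mathbf{Z}$, we have $|d(v)|\le\|x(v)\|$, so $x\pm d$ satisfy the bounds. For each arc $a$, with $p$ and $q$ as in the preceding proof,

$$|\langle\partial a,d\rangle|=|f(p)-f(q)|\le q-p=c(a)-\langle\partial a,x\rangle.\tag{2.5}$$

Thus $x\pm d$ are feasible, which forces $d=0$. The zeros of $f$ are exactly the elements of $\frac12\mathbf{Z}$. □

**Corollary 2.3** (Ando [1, Theorem 2.3]): *For every bidirected graph $G$, the ideal polytope $\mathrm{IP}(G)=\mathrm{P}(G;0,-\mathbf{1}_V,\mathbf{1}_V)$ is integral.*

(Proof) It is the image of the half-integral polytope $\mathrm{FD2P}(G)$ under the affine bijection $x\mapsto2x-\mathbf{1}_V$. □

## 3. Balance and Integrality

We first express balance in terms of signings.

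**Lemma 3.1** (Harary [6]): *A bidirected graph is balanced if and only if it has a signing.*

(Proof) Condition (2.2) says that $\sigma$ changes sign across the arcs of types (1) and (2), and across no others. Every $\sigma\in\{1,-1\}^V$ changes sign an even number of times around a circle. So a graph with a signing is balanced.

Conversely, let $G$ be balanced. Take a spanning tree of each component, and choose signs outward from a root so that (2.2) holds on the tree arcs. Any other arc $a$ forms a circle with tree arcs. On this circle, the arcs where $\sigma$ changes sign and the arcs of types (1) and (2) form two sets of even size. These sets agree outside $a$, so they are equal, and (2.2) holds for $a$. □

In the following theorem, the equivalence of (i) and (iii) is Ando's criterion [1, Theorem 3.3]. The equivalence with (ii) is [1, Corollary 3.4], which is derived there from the theorem of Hoffman and Kruskal.

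**Theorem 3.2:** *For a bidirected graph $G=(V,A;\partial)$, the following are equivalent.*

(i) *$G$ is balanced.*

(ii) *$\mathrm{P}(G;c,l,u)$ is integral for all $c\in\mathbf{Z}^A$ and $l,u\in\mathbf{Z}^V$.*

(iii) *$\mathrm{FD2P}(G)$ is integral.*

(Proof) (i) ⇒ (ii): By Lemma 3.1, $G$ has a signing. An extreme point $x$ is the midpoint of the feasible points $x\pm d$ of Lemma 2.1. Hence $d=0$, that is, $x$ is integral.

(ii) ⇒ (iii): This is a special case.

(iii) ⇒ (i): The point $\frac12\mathbf{1}_V$ lies in $\mathrm{FD2P}(G)$ and satisfies every arc inequality of (1.1) with equality. Write it as a convex combination of extreme points with positive coefficients, and let $z$ be one of these points. Then $z$ also satisfies every arc inequality with equality, and $z\in\{0,1\}^V$ by (iii). So $2z-\mathbf{1}_V$ is a signing, and $G$ is balanced by Lemma 3.1. □

## 4. An Application

The *order ideal polytope* of a directed graph on $V$ is the set of $y\in[0,1]^V$ with $y(v)\le y(w)$ for each arc from $v$ to $w$. To *negate* a coordinate $x(v)$ is to replace it by $1-x(v)$. The following statement is the polyhedral content of [1, Corollary 3.6 and Theorem 4.1]. The latter is credited there to Ikebe and Tamura.

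**Corollary 4.1:** *For a bidirected graph $G$, the polytope $\mathrm{FD2P}(G)$ is integral if and only if it contains some 0-1 vector $z$ together with $\mathbf{1}_V-z$. In that case, negating the coordinates $v$ with $z(v)=0$ turns it into an order ideal polytope.*

(Proof) For $z\in\{0,1\}^V$, put $\sigma=2z-\mathbf{1}_V$. The points $z$ and $\mathbf{1}_V-z$ are both feasible exactly when $\langle\partial a,\sigma\rangle\le0$ and $\langle\partial a,-\sigma\rangle\le0$ for all arcs $a$, that is, when $\sigma$ is a signing. Lemma 3.1 and Theorem 3.2 now give the first assertion.

For the second, the negated point $y$ satisfies $x(v)-\frac12=\sigma(v)\bigl(y(v)-\frac12\bigr)$ for all $v$. The inequality of an arc with $\partial a=\alpha v+\beta w$ therefore becomes $\alpha\sigma(v)\bigl(y(v)-y(w)\bigr)\le0$, which is either $y(v)\le y(w)$ or $y(w)\le y(v)$. □
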